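# The Regret of Linear Cascading Bandits for Every Attraction Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender shows $K$ out of $L$ items, and the user clicks on the first attractive one. In *linear cascading bandits*, attraction probabilities are linear in $d$ known features. Zong et al. bounded the $n$-step regret by $\tilde O(Kd\sqrt n)$, and later work reduced this to $\tilde O(d\sqrt n)$. We show how the regret depends on the $K+1$ largest attraction probabilities, which we call the *profile*. For large ground sets, we determine the minimax regret of every profile, up to logarithmic factors and an additive $\tilde O(d\min\{d,\log L\})$ term. One polynomial-time algorithm attains all of these rates without knowing the profile, and the lower bound holds even for agents that know it. The regret can grow as $\sqrt K$, decay exponentially in $K$, or scale as $n^{1/3}$. The upper bound extends to imperfect linear models.

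## 1 INTRODUCTION

Recommender systems usually present a ranked list, which the user reads from the top until something is attractive. The *cascade model* [6] describes this behavior, and *cascading bandits* [5, 7] are its online learning version. To handle large ground sets, Zong et al. [18] assumed that attraction probabilities are linear in item features. Their main theorem bounds the regret by $\tilde O(Kd\sqrt n)$. Liu et al. [12] later obtained $\tilde O(d\sqrt n)$. Choi et al. [4] showed, in a contextual model, that the factor in front of $d\sqrt n$ can vanish for long lists.

These bounds do not account for how many positions of the list are in doubt. If most optimal items are clearly better than the rest, only a few positions are contested, and their number falls as the agent learns. That number affects both the cost of a mistake and the amount of useful feedback per step. We quantify this trade-off.

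We make four contributions. First, we propose `CascadeLinElim`, which eliminates whole lists but estimates individual items. Second, we bound its regret by an explicit function of the profile. Third, we prove a nearly matching lower bound for every profile. Finally, we extend the upper bound to imperfect linear generalization with relative errors, which addresses a question left open in [18].

Section 2 reviews the model. Section 3 presents the algorithm and the theorems, and Section 4 evaluates the bounds on examples. Section 5 discusses related work and Section 6 concludes. All proofs are in the Appendix.

We write $[n]=\{1,\dots,n\}$, $\|x\|_M^2=x^\top Mx$, and $f(S)=\sum_{e\in S}f(e)$ for a function $f$ on items. The letters $c$ and $C$ denote positive absolute constants that may change between lines.

## 2 BACKGROUND

### 2.1 Cascade Model

The ground set is $E=[L]$, and a list consists of $K<L$ distinct items. Item $e$ attracts the user with probability $w(e)$, independently across items and steps. The user examines the list in order, clicks on the first attractive item, and stops. List $A$ receives no click with probability
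$$q(A)=\prod_{e\in A}(1-w(e)).$$
This is minimized by a set $A^*$ of $K$ most attractive items.

### 2.2 Linear Cascading Bandits

At time $t$, the agent recommends a list $A_t$ and observes the position of the click, if any. It therefore learns whether each examined item was attractive. The regret is
$$R(n)=\mathbb E\sum_{t=1}^n\big(q(A_t)-q(A^*)\big).$$
Each item has a known, fixed feature vector $x_e\in\mathbb R^d$. Except in Theorem 3, we assume that $w(e)=x_e^\top\theta^*$ for an unknown $\theta^*$.

### 2.3 Algorithm `CascadeLinUCB`

`CascadeLinUCB` [18] ranks items by upper confidence bounds from ridge regression. Its $\tilde O(Kd\sqrt n)$ guarantee assumes $\|x_e\|_2\le1$, a known bound on $\|\theta^*\|_2$, and a known horizon. Our algorithm also uses the horizon, but needs no norm bounds.

## 3 PROFILE-DEPENDENT REGRET

Let $w_1\ge\dots\ge w_L$ be the sorted attraction probabilities. The *profile* is $(w_1,\dots,w_{K+1})$. For $m\in[K]$, define
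$$p=w_{K+1},\qquad q=q(A^*),\qquad \Delta_m=w_{K+1-m}-p,$$
$$\sigma_m=q\sqrt{\frac{mp(1+mp)}{1-p}},\qquad \kappa_m=\frac{q\,p\,(1+mp)}{\Delta_m}.$$
If $pq=0$, we set $\sigma_m=\kappa_m=0$. Otherwise, $\kappa_m=\infty$ when $\Delta_m=0$. The coefficient $\sigma_m$ measures the cost of having $m$ contested positions, and $\kappa_m$ measures the cost of resolving them. We also define
$$D=d\min\{d,\log L\},\qquad D_n=D+d\log(n/D),\qquad \mathcal M=\{1,2,4,\dots\}\cap[K].$$
We assume $n\ge D$, since otherwise $R(n)\le D$.

### 3.1 Algorithm

`CascadeLinElim` maintains an interval $[l(e),u(e)]$ for each $w(e)$, and the variance proxy $v(e)=u(e)(1-l(e))$. It uses three kinds of sets.

- A $K$-set $A$ is *plausible* if $u(e)\ge l(e')$ for all $e\in A$ and $e'\notin A$. The $K$ items with the largest $u(e)$ always form such a set.
- A set or an item is *live* if it is contained in a plausible set.
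- A *probe* is a nonempty live set $B$ with $u(B)\le2$.

To *scan* a probe $B$, fix an order on $B$ and a plausible $A\supseteq B$. Recommend $A$ with the unrecorded items of $B$ at the top, and record the outcomes of those that are examined. Repeat until every item of $B$ has one record.

Given probes $B_1,\dots,B_N$, possibly with repetitions, define
$$V=\sum_{j=1}^N\sum_{e\in B_j}\frac{x_ex_e^\top}{v(e)},\qquad s(e)=\frac{\|x_e\|_{V^{-1}}^2}{v(e)}.$$
Inverses and determinants are taken on the span of the live features.

**Algorithm 1: `CascadeLinElim`**

Initialize all intervals to $[0,1]$. Let $I_i=K2^{-i}$ and $J_i=\min\{I_i,1\}$. For $i=0,1,\dots$, as long as $I_i>D/n$, run the following phase.

1. Set $g=J_i/5000$ and $\delta_i=D/(nJ_i)$. Let $\beta_i$ be the least odd integer above $16(D/d+\log(1/\delta_i))$.
2. Compute probes $B_1,\dots,B_N$ by Algorithm 2.
3. For each $r\in[\beta_i]$, scan every probe once. From the records $y_{r,j,e}\in\{0,1\}$, compute
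$$\hat\theta_r=V^{-1}\sum_j\sum_{e\in B_j}x_e\,y_{r,j,e}/v(e).$$
4. For each item $e$ that was live at the start of the phase, let $\hat w(e)$ be the median of $(x_e^\top\hat\theta_r)_r$, projected onto $[l(e),u(e)]$. Intersect $[l(e),u(e)]$ with the interval of center $\hat w(e)$ and radius
$$\rho(e)=\sqrt{v(e)}\,\Big(5\sqrt{s(e)}+\sqrt{g\,u(e)}\Big).$$

After the last phase, recommend any plausible set. Stop whenever time $n$ is reached.

**Algorithm 2: Choice of probes**

Start with live singletons whose features form a basis of the span. Apply the following rules, updating $V$ and $s$ each time, until neither applies.

- *Remove* a probe $B_j$ with $s(B_j)<g/4$.
- If a live set $S$ has $s(S)>g(1+u(S))$, sort it by decreasing $s(e)/u(e)$. *Add* its shortest prefix $B$ with $u(B)\ge1$, or add $B=S$ if $u(S)<1$.

The radii are positive, so $l(e)<u(e)$ and $v(e)>0$ at all times. The algorithm can be run with a number of arithmetic operations that is polynomial in $L$, $d$, and $n$ (Appendix A.3).

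### 3.2 Analysis and Discussion

Our main result holds for every instance.

**Theorem 1.** *The regret of `CascadeLinElim` satisfies*
$$R(n)\le C\sum_{m\in\mathcal M}\min\Big\{\sigma_m\sqrt{Dn},\ \kappa_mD_n\Big\}+CD_n\log\frac{2Kn}{D}.$$

Ignoring the gaps gives a simpler bound, which scales with the standard deviation of the optimal reward.

**Corollary 1.** *We have $R(n)\le C\sigma_K\sqrt{Dn}+CD_n\log(2Kn/D)$, where*
$$\sigma_K\le(1-p)^{K-1/2}\sqrt{Kp(1+Kp)}\qquad\text{and}\qquad\sigma_K^2\le2q(1-q).$$

In particular, $R(n)=O(\sqrt{dn\min\{d,\log L\}})$ on every instance once $n\ge D\log^3K$. Since $R(n)\le n$, we also get $R(n)=O(d\sqrt n\log(2Kn))$ at every horizon. So the adaptivity costs nothing relative to earlier worst-case bounds.

The next theorem shows that each term of the sum is needed, for every profile.

**Theorem 2.** *Let $d\ge2$ and $L\ge\max\{K^2,2Kd^4\}$. Fix any profile and horizon $n$. There are features with $\|x_e\|_2\le1$ such that, for every agent, some $\theta^*$ with $\|\theta^*\|_2\le\sqrt2$ gives an instance with this profile and*
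$$R(n)\ge c\,\Psi-D,\qquad\text{where}\quad\Psi=\max_{m\in[K]}\min\Big\{\sigma_m\sqrt{Dn},\ \kappa_mD\Big\}.$$

Under these conditions, the minimax regret $R^*(n)$ over instances with a given profile satisfies
$$c\,\Psi-D\ \le\ R^*(n)\ \le\ C\,\frac{D_n}{D}\log(2K)\,\Psi+CD_n\log\frac{2Kn}{D}.$$

The same algorithm tolerates imperfect generalization, without knowing the size of the error.

**Theorem 3.** *Suppose only that $|w(e)-x_e^\top\theta^*|\le\varepsilon\,w(e)\sqrt{1-w(e)}$ for all $e$. Then Theorem 1 holds with the additional term*
$$Cn\Big(\varepsilon^2d+\max_{m\in\mathcal M}\min\big\{\sigma_m\varepsilon\sqrt d,\ \kappa_m\varepsilon^2d\big\}\Big).$$

As $R(n)\le n$, the additional regret is always $O(\varepsilon\sqrt d\,n)$, with no factor of $K$.

We now outline the proofs. For the upper bounds, we measure the uncertainty of an item by $h(e)=(u(e)-l(e))^2/v(e)$. First, we show that if
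$$h(S)\le I\,(1+w(S))\quad\text{for all live sets }S,\tag{1}$$
then a plausible list with about $m$ wrong items has regret $O(I+\sigma_m\sqrt I)$. The second term disappears once $I$ is below about $(\sigma_m/\kappa_m)^2$. Second, we show that each phase halves $I$. Finally, we bound the lengths and failure probabilities of the phases, and sum their costs. Condition (1) mentions neither $m$ nor the gaps, which is why one algorithm adapts to all profiles.

For the lower bound, we hide the $m+1$ weakest items of the profile among many slightly worse groups. The features of the groups come from a random code, so the profile is the same whichever group is the true one.

## 4 EXAMPLES

We evaluate the bounds on three profiles. The lower bounds assume the conditions of Theorem 2, and we omit the additive terms.

### 4.1 Equally Attractive Items

Let $w_1=\dots=w_{K+1}=p\in(0,1)$. All gaps vanish, and the bounds match up to an absolute constant:
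$$R^*(n)=\Theta\Big((1-p)^{K-1/2}\sqrt{Kp(1+Kp)}\;\sqrt{Dn}\Big).$$
For $p\le1/2$, this grows as $\sqrt{Kp}$ while $K\le1/p$, and behaves as $Kp(1-p)^K$ afterwards. Zong et al. observed regret that increases with $K$ in their experiments, and attributed it to model mismatch. This example shows that such an increase can also occur when the model is exact.

### 4.2 Evenly Spaced Items

Let $p=1/(4K)$ and $w_{K+1-m}=(1+m/K)p$. Then $q\ge1/2$, $\sigma_m=\Theta(\sqrt{m/K})$, and $\kappa_m=\Theta(K/m)$. The sum in Theorem 1 is geometric on both sides of its largest term, so it is $O((DD_nn)^{1/3})$. For $n\le DK^3$, taking $m=\lceil K(D/n)^{1/3}\rceil$ in Theorem 2 gives
$$R^*(n)=\tilde\Theta\big(D^{2/3}n^{1/3}\big).$$
The optimal click probability is bounded away from 0 and 1 here. The gain over $\sqrt n$ comes entirely from the shrinking number of contested positions.

### 4.3 One Contested Position

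Let $w_K=w_{K+1}=p$ and $w_{K-1}\ge2p$. Then $\kappa_m\le1$ for $m\ge2$, and $\sigma_1^2\le2p(1-p)^{2K-1}\le1/K$. The regret is $O(\sqrt{Dn/K})$, although the minimum gap is zero.

## 5 RELATED WORK

The bound of Zong et al. [18] was improved to $\tilde O(d\sqrt{Kn})$ by Li and Zhang [11]. For large $n$, it was improved to $\tilde O(\sqrt{d(d+K)n})$ by Vial et al. [16] and to $\tilde O(d\sqrt n)$ by Liu et al. [12]. Li et al. [10] obtained $O(K\sqrt{dn\log(Ln)})$ in a more general click model. None of these rates depends on the profile. Weighting observations by variance bounds computed from confidence intervals follows [12, 16].

The closest result is by Choi et al. [4]. In a contextual model, they prove $\tilde O(\min\{K\bar p^{K-1},1\}d\sqrt n)$ regret for a problem constant $\bar p<1$. Their lower bound has the same form, with a constant $\underline p\le\bar p$. Our two bounds involve the same quantities, apply to every profile, and capture the gaps. We treat the fixed features of [18], so we do not subsume results for changing contexts such as [4, 12]. Without features, no-click probabilities already appear in asymptotic gap-dependent bounds [5, 7].

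Several of our tools are known. Phased elimination with optimal design is standard [8], and was applied to ranking in [10]. Algorithm 2 is a variant of local search for D-optimal design [14]. Medians of least-squares estimates were used in linear bandits in [15], and our uniform control of the medians follows Lugosi and Mendelson [13]. Charging a failed phase only for the regret of the surviving actions is due to Wang [17]. The bias calculation for Theorem 3 follows Lattimore et al. [9]. Our lower bound uses the classical link between likelihood ratios and the regret of sequential predictors [3].

## 6 CONCLUSIONS

We determine how the regret of linear cascading bandits depends on the $K+1$ largest attraction probabilities, and give one algorithm that adapts to them.

Several questions remain open. For general profiles, our bounds differ by a factor of up to $\log(2K)D_n/D$. We do not determine the optimal additive term, which dominates when $q$ is very small. Our constants are large, and we have not evaluated the algorithm empirically. Finally, the analysis still assumes that items attract the user independently.

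# Appendix

## A Proof for Theorems 1 and 3

### A.1 Notations

We prove Theorem 3. Theorem 1 is the case $\varepsilon=0$.

For the analysis, we let the algorithm complete all of its phases, even past time $n$. We regard the final exploitation as one more phase. Let $\mathcal E_i$ be the event that $w(e)\in[l(e),u(e)]$ for all $e$ at the start of phase $i$. Intervals only shrink. Hence $\mathcal E_{i+1}\subseteq\mathcal E_i$, and a set that is plausible in some phase was plausible in all earlier phases.

For $0\le a<b\le1$, define
$$\chi(a,b)=\frac{(b-a)^2}{b(1-a)},$$
and let $\chi(a,a)=0$. Then $h(e)=\chi(l(e),u(e))$.

**Lemma 1.** *Let $0\le a\le a'\le b'\le b\le1$. Then:*

1. $\chi(a',b')\le\chi(a,b)$.
2. $\chi(a,b)\le2\chi(a,a')+2\chi(a',b)$.
3. $b\le2a+\chi(a,b)$.
4. *If $a<b$, then* $\chi(a',b')\le\dfrac{4(b'-a')^2}{b(1-a)}+\dfrac{\chi(a,b)}8$.

*Proof.* We may assume $a<b$. Claim 1 follows from $\chi(a,b)=(1-\frac ab)(1-\frac{1-b}{1-a})$. Claim 2 follows from $(x+y)^2\le2x^2+2y^2$, because the denominators on the right are at most $b(1-a)$. Claim 3 follows from $\chi(a,b)\ge(b-a)^2/b\ge b-2a$.

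For claim 4, we may assume $a'<b'$. Write $v=b(1-a)$ and $h=\chi(a,b)$, define $v'$ and $h'$ in the same way, and let $\gamma=(b'-a')^2/v$. Then
$$v-v'=(b-b')(1-a)+b'(a'-a)\le b-a=\sqrt{hv}\le(h+v)/2,$$
so $v\le2v'+h$. Also $b'-a'\le v'$, so $h'\le v'$. Therefore $h'=\gamma v/v'\le2\gamma+\gamma h/h'$. Solving this inequality gives $h'\le2\gamma+\sqrt{\gamma h}\le4\gamma+h/8$. ∎

### A.2 Regret Decomposition

With $\max\emptyset=0$, define for $J>0$
$$\psi(J)=144J+28\sqrt J\,\max\big\{\sigma_m: m\in\mathcal M,\ \sigma_m\le10\kappa_m\sqrt J\big\}.$$
The definition implies
$$\psi(J)\le144J+280\max_{m\in\mathcal M}\min\{\sigma_m\sqrt J,\ \kappa_mJ\}.\tag{2}$$

**Lemma 2.** *Suppose that $w(e)\in[l(e),u(e)]$ for all $e$, and that (1) holds. Then every plausible $A$ satisfies $q(A)-q\le\psi(\min\{I,1\})$.*

*Proof.* We may assume $I\le1/4$ and $q(A)>q$. Pair the $j\ge1$ items $e_k\in A\setminus A^*$ with the items $e_k^*\in A^*\setminus A$. Let $a_k=w(e_k)$ and $b_k=w(e_k^*)$. Then $a_k\le p\le b_k$, and $a_k<1$ because $q(A)>0$. Define
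$$y_k=\frac{b_k-a_k}{1-a_k},\qquad o_k=\frac{a_k}{1-a_k},$$
$$\alpha=\sum_ka_k,\qquad X=\sum_k\chi(a_k,b_k),\qquad Y=\sum_ky_k,\qquad W=\sum_ko_k.$$

We first bound $X$. Since $A$ is plausible, $u(e_k)\ge l(e_k^*)$. So the point $\min\{u(e_k),b_k\}$ splits $[a_k,b_k]$ into a part inside the interval of $e_k$ and a part inside the interval of $e_k^*$. Lemma 1 gives $\chi(a_k,b_k)\le2h(e_k)+2h(e_k^*)$.

The set $A^*$ is plausible, so both $A\setminus A^*$ and $A^*\setminus A$ are live. By (1) and claim 3 of Lemma 1,
$$X\le2I\Big(2+\alpha+\sum_kb_k\Big)\le2I(2+3\alpha+X).$$
As $I\le1/4$, this gives
$$X\le12I(1+\alpha).\tag{3}$$
Since $a_k\le\min\{o_k,1\}$ and $1+o_k=1/(1-a_k)$, we have
$$(1+\alpha)(1+W)\le1+3W+2\sum_{k<k'}o_ko_{k'}\le3\prod_k(1+o_k)\le\frac3{q(A)}.$$
Together with (3), this yields
$$q(A)\,X(1+W)\le36I.\tag{4}$$

Next we relate $X$ to the regret. We have $q=q(A)\prod_k(1-y_k)\ge q(A)(1-Y)$ and $y_k^2=\chi(a_k,b_k)(y_k+o_k)$. By the Cauchy–Schwarz inequality,
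$$q(A)-q\le q(A)Y,\qquad Y^2\le X(Y+W),\qquad Y\le X+\sqrt{XW}.\tag{5}$$

*Case 1: $Y>1/2$.* By (5), $1\le X(1/Y+W/Y^2)\le4X(1+W)$. So $q(A)\le144I$ by (4).

*Case 2: $W\le8X$.* By (5), $Y\le4X$. So $q(A)-q\le144I$ by (4).

*Case 3: $Y\le1/2$ and $W>8X$.* Here $q\ge q(A)/2>0$ and $W>0$, so $0<p<1$. Let $m$ be the largest power of two with $2m-1\le j$. Then $m\in\mathcal M$ and $j\le4m$. Therefore
$$W\le\frac{4mp}{1-p},\qquad X\le48I(1+mp).$$
By (4) and (5),
$$q(A)-q\le q(A)X+2q\sqrt{XW}\le36I+28\sigma_m\sqrt I.$$

It remains to show that $\sigma_m\le10\kappa_m\sqrt I$. At most $m-1$ optimal items have attraction probability below $p+\Delta_m$. So at least $m$ of the intervals $[a_k,b_k]$ contain $[p,p+\Delta_m]$, and
$$X\ge\frac{m\Delta_m^2}{(p+\Delta_m)(1-p)}.$$
If $\Delta_m\ge p$, then $X\ge mp/(2(1-p))\ge W/8$, which is excluded in this case. Thus $\Delta_m<p$, and
$$\frac{\sigma_m^2}{\kappa_m^2}=\frac{m\Delta_m^2}{p(1-p)(1+mp)}\le\frac{2X}{1+mp}\le96I.\qquad∎$$

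### A.3 Worst-Case Bound on the Uncertainty

**Lemma 3.** *Algorithm 2 terminates with $N\le4d/g$ probes, and then $s(S)\le g(1+u(S))$ for all live $S$.*

*Proof.* An added set $B$ is live and has $u(B)\le2$, so it is a probe. It also has $s(B)>g$. This is immediate if $B=S$. Otherwise $u(B)\ge1$ and $s(B)/u(B)\ge s(S)/u(S)>g$.

Let $P=V^{-1/2}\big(\sum_{e\in B}x_ex_e^\top/v(e)\big)V^{-1/2}$, whose trace is $s(B)$. Adding $B$ multiplies $\det V$ by $\det(\mathrm{Id}+P)\ge1+s(B)>1+g$. Removing $B$ keeps $V$ positive definite and multiplies $\det V$ by $\det(\mathrm{Id}-P)\ge1-s(B)>1-g/4$.

We have $\log(1+g)\ge3g/4$ and $\log(1-g/4)\ge-g/3$. So each operation increases the potential $\log\det V-gN/2$ by at least $g/6$. The potential is bounded above, because $\det V=O(N^d)$. Hence the algorithm terminates.

At termination, neither rule applies. This gives the claimed inequality, and also $Ng/4\le\sum_js(B_j)=\operatorname{tr}(V^{-1}V)\le d$. ∎

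*Running time.* A violating set is found by maximizing $\sum_{e\in A}(s(e)-gu(e))_+$ over plausible $A$. For each threshold $\tau\in\{u(e):e\in E\}$, take all items with $l(e)>\tau$. Then complete them to a $K$-set, when possible, with the best items that have $u(e)\ge\tau$.

Any finite set of vectors contains a basis of its span, computable in polynomial time, in which all of its vectors have coefficients in $[-2,2]$ [1]. Start from such a basis of the live vectors $x_e/\sqrt{v(e)}$. Then initially $s(e)\le4d$, so $\log\det V$ exceeds its initial value by at most $d\log(4dKN)$. The potential argument bounds the number of operations by $O((d/g)\log(dK/g))$, and $d/g=O(n)$.

**Lemma 4.** *On $\mathcal E_i$, condition (1) holds at the start of phase $i$ with $I=I_i$.*

*Proof.* Initially $h(S)=|S|\le K=I_0$. For the induction step, assume $\mathcal E_{i+1}$ and let $S$ be live after phase $i$. Then $S$ was live before it. Let $h'$ be the uncertainty after the phase, and let all other quantities refer to its start.

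The new interval of $e\in S$ has width at most $2\rho(e)$. By the Cauchy–Schwarz inequality and Lemma 3,
$$\sum_{e\in S}\frac{4\rho(e)^2}{v(e)}\le24\big(5s(S)+gu(S)\big)\le144g(1+u(S))\le\frac{J_i}{32}(1+u(S)).$$
Claim 3 of Lemma 1 gives $u(S)\le2w(S)+h(S)$. Claim 4 and $J_i\le\min\{I_i,1\}$ then give
$$h'(S)\le\frac{J_i}8\big(1+2w(S)+h(S)\big)+\frac{h(S)}8\le\frac{I_i}4(1+w(S))+\frac{h(S)}4\le\frac{I_i}2(1+w(S)).\qquad∎$$

### A.4 Bound on the Failure Probability

**Lemma 5.** *Suppose that $I_i>D/n$ and $J_i\ge40000\,d\varepsilon^2$. Condition on any history up to phase $i$ for which $\mathcal E_i$ holds. Then the expected length of the phase is at most $12\beta_id/g$, and $\mathcal E_{i+1}$ fails with probability at most $\delta_i$.*

*Proof.* Whether an item is examined depends only on outcomes revealed before it. The records are collected in a fixed order, and each is a fresh draw. They are therefore independent Bernoulli variables with means $w(e)$.

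Every step of a scan, except possibly the last, records a click. So a scan of $B$ takes at most $1+w(B)\le3$ steps in expectation. Lemma 3 now gives the bound on the length.

Let $\zeta(e)=w(e)-x_e^\top\theta^*$, and define
$$Z_r=V^{-1/2}\sum_j\sum_{e\in B_j}\frac{x_e(y_{r,j,e}-w(e))}{v(e)}.$$
For every live $e$,
$$x_e^\top\hat\theta_r-w(e)=x_e^\top V^{-1/2}Z_r+x_e^\top V^{-1}\sum_j\sum_{e'\in B_j}\frac{x_{e'}\zeta(e')}{v(e')}-\zeta(e).\tag{6}$$

We first bound the last two terms. On $\mathcal E_i$, we have $v(e)\ge w(e)(1-w(e))$, and so $\zeta(e)^2\le\varepsilon^2u(e)v(e)$. The assumption on $J_i$ says that $8d\varepsilon^2\le g$. Thus $|\zeta(e)|\le\sqrt{g\,u(e)v(e)}$. By the Cauchy–Schwarz inequality, the middle term has absolute value at most
$$\|x_e\|_{V^{-1}}\Big(\sum_j\sum_{e'\in B_j}\frac{\zeta(e')^2}{v(e')}\Big)^{1/2}\le\|x_e\|_{V^{-1}}\sqrt{2N\varepsilon^2}\le\|x_e\|_{V^{-1}}.$$

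The first term of (6) vanishes if $x_e=0$. For the other live items, let $U$ be the set of unit vectors $V^{-1/2}x_e/\|x_e\|_{V^{-1}}$. The vectors $Z_r$ are i.i.d. and centered, with covariance at most $\mathrm{Id}$. Let $\phi(t)=\min\{|t|/4,1\}$, so that $\mathbb E\phi(z^\top Z_r)\le1/4$ for $z\in U$. Define
$$F=\max_{z\in U}\frac1{\beta_i}\sum_r\big(\phi(z^\top Z_r)-\mathbb E\phi(z^\top Z_r)\big).$$

We bound $F$ with standard inequalities [2]. Hoeffding's maximal inequality gives $\mathbb EF\le\sqrt{\log L/(2\beta_i)}$. The function $\phi$ is $\frac14$-Lipschitz. So symmetrization and contraction, with independent random signs $\omega_r$, give
$$\mathbb EF\le\frac1{2\beta_i}\,\mathbb E\Big\|\sum_r\omega_rZ_r\Big\|_2\le\frac12\sqrt{d/\beta_i}.$$
Changing one $Z_r$ changes $F$ by at most $1/\beta_i$. By the bounded differences inequality, with probability at least $1-\delta_i$,
$$F\le\sqrt{\frac{D/d}{2\beta_i}}+\sqrt{\frac{\log(1/\delta_i)}{2\beta_i}}\le\sqrt{\frac{D/d+\log(1/\delta_i)}{\beta_i}}<\frac14.$$

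On this event, for every $z\in U$, more than half of the $r$ satisfy $|z^\top Z_r|<4$. By (6), the median for each live $e$ is then within $\rho(e)$ of $w(e)$. Projection onto an interval that contains $w(e)$ cannot increase the error. So $\mathcal E_{i+1}$ holds. ∎

### A.5 Conclude the Proof

We first prove the two bounds on $\sigma_K$ in Corollary 1. The first follows from $q\le(1-p)^K$. For the second, let $G$ be binomial with parameters $K$ and $p$. Writing $1+Kp=(1+p)+(K-1)p$ gives
$$\sigma_K^2\le q\,Kp(1+Kp)(1-p)^{K-1}\le2q\,\mathbb P(G\in\{1,2\})\le2q(1-q).$$
In particular, $\sigma_m\le1$ for all $m$, and $\psi(1)\le172$.

Let $i^*$ be the first $i$ with $I_i\le D/n$ or $J_i<40000\,d\varepsilon^2$. Then
$$i^*\le\log_2(2Kn/D),\qquad J_{i^*}\le\max\{D/n,\ 40000\,d\varepsilon^2\}.$$
Let $k$ be the largest $i\le i^*$ for which $\mathcal E_i$ holds. By Lemmas 2 and 4, each step of a phase $i<k$ costs at most $\psi(J_i)$. Every later list is plausible at the start of phase $k$, so it costs at most $\psi(J_k)$.

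By Lemma 5, $\mathbb P(k=i)\le\delta_i$ for $i<i^*$. We combine this with the bound on the lengths, the identity $n\delta_i=D/J_i$, and $d\le D/\log2$, and get
$$R(n)\le n\psi(J_{i^*})+C\sum_{i<i^*}\frac{\psi(J_i)}{J_i}\Big(D+d\log\frac{nJ_i}D\Big).\tag{7}$$

By (2), the first term of (7) is at most
$$CD+C\max_{m\in\mathcal M}\min\{\sigma_m\sqrt{Dn},\ \kappa_mD\}$$
plus the additional term in Theorem 3.

In the sum, the phases with $J_i=1$ and the terms $144J_i$ in $\psi(J_i)$ contribute at most $CD_ni^*$. In what remains, we replace the maximum in $\psi$ by a sum over $m$. Fix $m$ with $\sigma_m>0$. It contributes only to phases with $J^{(m)}\le J_i<1$, where
$$J^{(m)}=\max\Big\{\frac Dn,\ \frac{\sigma_m^2}{100\kappa_m^2}\Big\}.$$
Each interval $[2^rJ^{(m)},2^{r+1}J^{(m)})$ contains at most one such $J_i$. So the contribution of $m$ is at most
$$\frac{C\sigma_m}{\sqrt{J^{(m)}}}\sum_{r\ge0}2^{-r/2}\Big(D+d\log\frac{nJ^{(m)}}D+d(r+1)\Big)\le\frac{C\sigma_m}{\sqrt{J^{(m)}}}\Big(D+d\log\frac{nJ^{(m)}}D\Big).$$
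The contribution is zero unless $J^{(m)}<1$, and in that case the right side is at most $C\kappa_mD_n$. The right side is also at most $C\sigma_m\sqrt{Dn}$, because $(1+\log x)/\sqrt x$ is bounded for $x=nJ^{(m)}/D\ge1$.

Summing over $m$ proves Theorems 1 and 3. Corollary 1 follows because $\sigma_{2m}\ge\sqrt2\,\sigma_m$. ∎

## B Proof for Theorem 2

The auxiliary notation in this appendix is independent of that in Appendix A. All norms are Euclidean.

### B.1 Bound on the Cost of Identification

**Lemma 6.** *Under the assumptions of Theorem 2, there are unit vectors $z_1,\dots,z_N\in\mathbb R^{d-1}$, with $2\le N\le L/(2K)$ and $z_i^\top z_j\le1/2$ for $i\ne j$, that have the following property.*

*Let $0<\eta\le\nu/8$. Consider a randomized procedure that makes $M$ adaptive queries $(b_t,f_t)$, where $f_t$ is a unit vector and $\mu(1-\mu)\ge\nu/2$ for all $\mu\in[b_t-\eta,b_t+\eta]$. Under hypothesis $i$, the answer is $y_t\sim\mathrm{Ber}(b_t+\eta f_t^\top z_i)$. If the procedure outputs $i$ with probability at least $3/4$ under every hypothesis $i$, then*
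$$M\eta^2/\nu\ge c_0D$$
*for an absolute constant $c_0\in(0,1]$.*

*Proof.* Let $k=d-1$. Fix an absolute constant $k_0\ge200$ such that $e^{k/1024}\ge k^4$ for all $k\ge k_0$.

If $k<k_0$, take $N=2$ and $z_2=-z_1$. Each query contributes at most $8\eta^2/\nu$ to the KL divergence between the two hypotheses. Their total variation distance is at least $1/2$, so Pinsker's inequality gives $M\eta^2/\nu\ge1/16$. This suffices, as $D\le k_0^2$.

Now let $k\ge k_0$, and set
$$N=\big\lfloor\min\{L/(2K),\ e^{k/1024}\}\big\rfloor,\qquad\lambda=\log N,\qquad a=32\sqrt{\lambda/k}.$$
Then $N\ge k^4$, $\lambda\ge21$, and $a\le1$. Since $L\ge K^2$, we also have $k\lambda\ge cD$.

*Step 1: The code.* Draw the $z_i$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, some pair has inner product above $1/2$ with probability at most $N^2e^{-k/8}<1/2$.

Let $r=\lceil k/\lambda\rceil\le k$. For a set $G$ of $r$ indices, $\|\sum_{i\in G}z_i\|^2=(r/k)\sum_{j=1}^kW_j^2$, where the $W_j$ are independent and 1-sub-Gaussian. Since $\mathbb Ee^{W_j^2/4}\le\sqrt2$, this exceeds $16r$ with probability at most $2^{k/2}e^{-4k}$. There are at most $N^r\le e^{2k}$ sets $G$.

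So we can fix a code with all inner products at most $1/2$, and with $\|\sum_{i\in G}z_i\|\le4\sqrt r$ for all $G$. As $4/\sqrt r\le a/8$, this implies
$$\big|\{i: z_i^\top S>a\|S\|/8\}\big|<r\le k\qquad\text{for every }S\in\mathbb R^k.\tag{8}$$

*Step 2: A reference distribution.* Let $H=\lambda/(48a)$, and suppose that $3M\eta^2/\nu\le H^2$. Starting from $S_0=0$, define
$$\pi_t=\frac{a\,f_t^\top S_{t-1}}{\sqrt{H^2+\|S_{t-1}\|^2}},\qquad\mu_t=b_t+\eta\pi_t,\qquad\xi_t=\frac{\eta(y_t-\mu_t)}{\mu_t(1-\mu_t)},\qquad S_t=S_{t-1}+\xi_tf_t.$$
Then $|\pi_t|\le1$ and $|\xi_t|\le1/4$.

Let $P_i$ be the law of the interaction under hypothesis $i$, and let $Q$ be its law when $y_t\sim\mathrm{Ber}(\mu_t)$. Under $Q$, the process $S_t$ is a martingale. The likelihood ratio of $P_i$ to $Q$ after $t$ queries is
$$\Lambda_t^i=\prod_{s\le t}\big(1+\xi_s(f_s^\top z_i-\pi_s)\big).$$
Each factor lies in $[1/2,3/2]$. The conditional mean of $\xi_t^2$ is at most $2\eta^2/\nu$ under $Q$, and hence at most $3\eta^2/\nu$ under $P_i$.

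By the concavity of the square root,
$$\sqrt{H^2+\|S_t\|^2}-\sqrt{H^2+\|S_{t-1}\|^2}\le\frac{\xi_t\pi_t}a+\frac{\xi_t^2}{2H}.$$
We sum these inequalities and use $\log(1+x)\le x$ to get
$$\log\Lambda_t^i+a\|S_t\|\le z_i^\top S_t+aH+\frac a{2H}\sum_{s\le t}\xi_s^2.\tag{9}$$

*Step 3: Change of measure.* Let $\mathcal G_i$ be the event that $\sum_{t\le M}\xi_t^2\le10H^2$ and $\min_{t\le M}\Lambda_t^i\ge1/10$. Markov's inequality, and the maximal inequality for the $P_i$-martingale $1/\Lambda^i_t$, give $P_i(\mathcal G_i)\ge4/5$.

With $\min\emptyset=\infty$, define the stopping times
$$\tau_i=\min\{t\le M:z_i^\top S_t>\lambda/4\},\qquad\tau=M\wedge\min\{t\le M:\|S_t\|>\lambda/(2a)\}.$$
On $\mathcal G_i$, for $t\le\tau_i\wedge M$, the right side of (9) is at most $3\lambda/8+1/4$. For these $t$, it follows that
$$\Lambda_t^i\le\sqrt N,\qquad a\|S_t\|\le3\lambda/8+1/4+\log10\le\lambda/2.$$
So on $\mathcal G_i$, either $\tau_i=\infty$ and $\Lambda_M^i\le\sqrt N$, or $\tau_i\le\tau$ and $\Lambda_{\tau_i}^i\le\sqrt N$. Let $\hat\imath$ be the output. Changing measure at time $M$ in the first case, and at time $\tau_i$ in the second, gives
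$$P_i(\hat\imath=i)\le\frac15+\sqrt N\,\big(Q(\hat\imath=i)+Q(\tau_i\le\tau)\big).\tag{10}$$

*Step 4: Averaging.* Doob's inequality for the $Q$-submartingale $(z_i^\top S_{t\wedge\tau}-\lambda/8)_+$ gives
$$Q(\tau_i\le\tau)\le\frac8\lambda\,\mathbb E_Q\big(z_i^\top S_\tau-\lambda/8\big)_+.$$
We have $\|S_\tau\|\le\lambda/(2a)+1/4\le\lambda/a$. By (8), at most $k$ of these positive parts are nonzero, and each is at most $\lambda/a$. Thus $\sum_iQ(\tau_i\le\tau)\le8k/a\le k^{3/2}$. Averaging (10) over $i$ yields
$$\frac34\le\frac15+\frac{1+k^{3/2}}{\sqrt N}\le\frac15+\frac{1+k^{3/2}}{k^2},$$
which is false. Hence $3M\eta^2/\nu>H^2=k\lambda/1536^2\ge cD$. ∎

### B.2 Hard Instances

If $pq=0$, then $\Psi=0$ and any instance with the profile suffices. Otherwise, fix $m$ that attains the maximum in $\Psi$, and set
$$\nu=p(1-p),\qquad\eta=4\max\Big\{\Delta_m,\ \sqrt{\frac{\nu(1+mp)D}{mn}}\Big\}.$$
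Then $\Psi=4qp(1+mp)D/\eta$. Let $c_2=c_0/80$ and $c_1=\sqrt{c_2}\le1/8$.

If $\eta>c_1\nu$, then $\Psi\le4(1-p)^{K-1}(1+Kp)D/c_1\le8D/c_1$. In this case the claim is trivial for $c\le c_1/8$. So assume $\eta\le c_1\nu$.

Take the code of Lemma 6 and create three kinds of items.

- There are $K-m$ *fixed items*, with features $(w_k,0)$ for $k\le K-m$.
- For each $j\in[N]$, *group* $j$ has $m+1$ items, with features $(w_k-\eta,\sqrt\eta\,z_j)$ for $K+1-m\le k\le K+1$.
- All remaining items have zero features.

This is possible because $K-m+N(m+1)\le2KN\le L$. All features have norm at most one, since $(w_k-\eta)^2+\eta\le w_k$.

In instance $i$, let $\theta^*=(1,\sqrt\eta\,z_i)$. The items of group $j$ have attraction probabilities $w_k-\eta+\eta z_j^\top z_i$. The fixed items and group $i$ thus realize $w_1,\dots,w_{K+1}$. Every other item has attraction probability at most $p-\eta/4$, because $\Delta_m\le\eta/4$. So each instance has the prescribed profile.

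For group items, $[w_k-2\eta,w_k]\subseteq[p-2\eta,p+\eta/4]$. Every $\mu$ in this range satisfies $\mu\ge p/2$ and $\mu(1-\mu)\ge\nu/2$. Hence examining a group item is a valid query in Lemma 6. The outcomes of all other items do not depend on $i$.

### B.3 Conclude the Proof

Let
$$T=\Big\lfloor\frac{c_2\nu(1+mp)D}{m\eta^2}\Big\rfloor.$$
By the choice of $\eta$, we have $T\le n$. The unrounded value is at least $c_2\nu^2D/\eta^2\ge1$, so $T$ is at least half of it.

Let $F_t^i$ be the number of items in $A_t$ that are neither fixed nor in group $i$. In instance $i$, each such item displaces an optimal item with attraction probability at least $p$. Therefore
$$q(A_t)-q\ge q\Big[\Big(1+\frac{\eta}{4(1-p)}\Big)^{F_t^i}-1\Big]\ge\frac{q\,\eta\,F_t^i}{4(1-p)}.\tag{11}$$

Suppose that $\mathbb E_i\sum_{t\le T}F_t^i\le mT/32$ for every $i$. We use the agent to build a procedure that contradicts Lemma 6.

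Say that $A_t$ *fits* $i$ if $F_t^i<m/2$. Such a list contains more than $m/2$ items of group $i$, so it fits no other index. Output the index that more than half of $A_1,\dots,A_T$ fit, or an arbitrary index if there is none. An error in instance $i$ implies $\sum_{t\le T}F_t^i\ge mT/4$, which has probability at most $1/8$.

The expected number of examinations of group items in $T$ steps is at most $(m+1)T+mT/32\le3mT$. It is also at most $2T/p$, because each such examination gives a click with probability at least $p/2$, and there are at most $T$ clicks. The smaller of these two bounds is at most $5mT/(1+mp)$. By Markov's inequality, the number of examinations exceeds
$$M=\lfloor40mT/(1+mp)\rfloor$$
with probability at most $1/8$.

Now simulate the agent for $T$ steps. Abort if it needs more than $M$ queries, and add dummy queries if it needs fewer. This procedure identifies every $i$ with probability at least $3/4$. But $M\eta^2/\nu\le40c_2D<c_0D$, which contradicts Lemma 6.

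So some instance $i$ has $\mathbb E_i\sum_{t\le T}F_t^i>mT/32$. By (11), in this instance
$$R(n)\ge\frac{mT}{32}\cdot\frac{q\eta}{4(1-p)}\ge\frac{c_2}{256}\cdot\frac{qp(1+mp)D}{\eta}=\frac{c_2}{1024}\,\Psi.\qquad∎$$
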